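# The Price of Learning r-of-k Functions Privately

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many examples are needed to learn r-of-k threshold functions over n variables in polynomial time when the learner must be differentially private. With unlimited time, $O(k\log n)$ examples suffice. Boosting learns these functions to constant accuracy in $O(kr)$ iterations [HW04], and by paying for privacy at every iteration one obtains a purely private learner that uses $O(k^2r\log n)$ examples. We show that this is essentially optimal. Under the randomized Exponential Time Hypothesis, no polynomial-time purely private learner that outputs a linear threshold function with nonnegative weights can manage with $k^{2-\gamma}r\,\mathrm{polylog}\,n$ examples, for any $\gamma>0$. In contrast, we show that $O(kr\log n\log(1/\delta))$ examples suffice in polynomial time under $(\varepsilon,\delta)$-privacy.

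## 1 Introduction

A boosting algorithm builds its hypothesis one base classifier at a time, and the number of its iterations is usually viewed as a measure of running time. It takes on another meaning when the sample consists of personal data and the algorithm must be *differentially private* [DMNS06]. Replacing one example may then change the probability of any event only by a factor $e^\varepsilon$ (*pure* privacy), or by this factor and an additive term $\delta$ (*approximate* privacy). Every iteration leaks some information, so more iterations call for more examples. It is not clear, however, whether this cost belongs to the learning problem or only to the way boosting solves it.

Consider k-disjunctions, with constant accuracy and constant $\varepsilon$. The generic learner of Kasiviswanathan et al. [KLN+11] is purely private and uses $O(k\log n)$ examples, but it enumerates all possible targets. The greedy set-covering algorithm is efficient. It runs for $O(k)$ iterations, and in each it must find a variable covering a $1/k$ fraction of the sample with a privacy budget of $\varepsilon/k$. This takes about $k^2\log n$ examples. Kaplan et al. [KMMS19] removed the second factor k under approximate privacy. Can it be removed under pure privacy?

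The question becomes sharper for r-of-k functions, which answer $+1$ when at least r of k relevant variables are on. The generic bound is $O(k\log n)$ for every r. Private boosting with advantage $1/k$ [DRV10, BCS20] gives about $k^3\log n$ examples under pure privacy and $k^2\log n$ under approximate privacy. Hatano and Watanabe [HW04] showed that the partially one-sided error of the relevant variables reduces the number of iterations from $O(k^2)$ to $O(kr)$. We ask whether their quantity $kr$ is the price that *every* efficient private learner has to pay.

We show that it is, for learners that output a linear threshold function with nonnegative weights. Proper learners, set covering, Winnow [Lit88] and our boosting algorithm all produce such hypotheses. Up to logarithmic factors, the numbers of examples are as follows.

| | upper bound | lower bound |
|---|---|---|
| pure privacy, unlimited time | $k$ [KLN+11] | |
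| approximate privacy, polynomial time | $kr$ (Theorem 2) | |
| pure privacy, polynomial time | $k^2r$ (Theorem 2) | $k^{2-\gamma}r$ for all $\gamma>0$ (Theorem 3) |

Thus the right exponent of k under pure privacy is 2 for disjunctions and 3 for majority functions. The lower bound is our main result. The algorithm combines known ideas: the averaging argument of [HW04], the exponential mechanism [MT07], and the idea of Gupta et al. [GLM+10] of charging an example only when it is covered. (For private solvers of related packing and covering programs, see [ENNV26].)

Earlier computational lower bounds for private algorithms typically rest on cryptography [UV11, BZ16]. The closest work we know is that of Georgiev and Hopkins [GH22]. They observed that a private algorithm with extremely small failure probability is robust, and deduced lower bounds for sparse mean estimation from average-case conjectures. Our bound holds for constant failure probability and uses a worst-case assumption. Without privacy, tradeoffs between time and examples were derived from worst-case assumptions in [BKST25].

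Our technical contribution is a way to make a private learner decide satisfiability. We give each variable many slightly corrupted copies. Corrupted copies are useful only if their errors can be aligned on the same few examples, and we arrange that this is possible exactly when a given formula is satisfiable. If there is no alignment, an accurate hypothesis must single out about $kr$ uncorrupted variables. If there is one, changing about a $1/k$ fraction of the m examples makes each uncorrupted variable identical to one of its copies. A packing argument [HT10, BKN10] then shows that a purely private learner cannot make these $kr$ choices correctly unless $m/k$ is about $kr$ or more.

## 2 Preliminaries

The domain is $\{0,1\}^n$, and labels are $\pm1$. We assume $2\le k\le n$ and $1\le r\le\lceil k/2\rceil$. Larger r reduces to $k-r+1$ by complementing the variables and the label.

A *positive vote* is a hypothesis that answers $+1$ if and only if $w\cdot x>\theta$, where $w\ge0$. A *learner with accuracy* $\alpha$ is given n, k and r, and asks for some number m of examples. These are drawn independently from an arbitrary distribution and labeled by an arbitrary r-of-k function. With probability at least $2/3$, it must output a positive vote $(w,\theta)$ with error at most $\alpha$. It is *efficient* if it runs in time polynomial in n and m.

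An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$
for every event E and all samples $S,S'$ that differ in one example. We assume $0<\varepsilon\le1$ and $0\le\delta<1$. We write $\Lambda=\ln(3/\delta)$, with $\Lambda=\infty$ when $\delta=0$. The following two facts are standard.

**Fact 1.** If $\mathcal A$ is $(\varepsilon,\delta)$-private and $S,S'$ differ in at most d examples, then $\Pr[\mathcal A(S)\in E]\le e^{\varepsilon d}(\Pr[\mathcal A(S')\in E]+d\delta)$.

**Fact 2.** If $i\in\{1,\dots,n\}$ is drawn with probability proportional to $e^{-\lambda F_i}$, where $\lambda>0$, then $\mathbf E[F_i]\le\min_iF_i+(\ln n)/\lambda$.

The *randomized Exponential Time Hypothesis* (rETH) implies, by the sparsification lemma [IPZ01], that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with N clauses in time $2^{o(N)}$. We also use Dinur's PCP theorem [Din07], combined with the usual degree reduction [PY91].

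**Theorem 1.** A 3-CNF formula $\varphi$ with N clauses can be transformed in polynomial time into a 3-CNF formula $\psi$ with $N\,\mathrm{polylog}\,N$ clauses and $O(1)$ occurrences of each variable, with the following properties. If $\varphi$ is satisfiable, so is $\psi$. Otherwise, every assignment falsifies a constant fraction of the clauses of $\psi$.

Figure 1 shows our boosting algorithm. It uses the logistic loss $\ell(z)=\ln(1+e^{-z})$. As usual, we assume exact real arithmetic in the sampling step.

> **Given:** examples $(x_1,y_1),\dots,(x_m,y_m)$.
>
> **Parameters:** $\beta=(r-\frac12)/k$, $\;\eta=1/(4r)$, $\;T=\lceil1800kr/\alpha\rceil$, $\;B=\lceil2\beta T\rceil$, and
> $$\varepsilon_0=\max\left\{\frac{\varepsilon}{2T},\ \frac{\varepsilon}{32(\Lambda+\sqrt{B\Lambda})}\right\}.$$
>
> 1. Make every example j *active*, with $z_j=0$. Draw $t^*$ uniformly from $\{0,\dots,T-1\}$.
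> 2. For $t=1$ to $t^*$:
>
>    a) Draw $i_t=i$ with probability proportional to
>    $$\exp\Big(-\frac{\varepsilon_0}{\eta}\sum_{j\text{ active}}\ell\big(z_j+\eta y_j(x_{j,i}-\beta)\big)\Big).$$
>    b) For each active j, add $\eta y_j(x_{j,i_t}-\beta)$ to $z_j$.
>
>    c) Make inactive each j with $\sum_{s\le t}x_{j,i_s}\ge B$.
> 3. Output the vote that answers $+1$ if and only if $\sum_{t\le t^*}x_{i_t}>\beta t^*$.

Figure 1: A Private Boosting Algorithm

## 3 Main Result

We prove the following pair of bounds.

**Theorem 2.** The algorithm of Figure 1 is $(\varepsilon,\delta)$-private. It is an efficient learner with accuracy $\alpha$ for some
$$m=O\left(\frac{k\cdot\min\{kr,\ r\sqrt\Lambda+\Lambda\}\cdot\log n}{\varepsilon\alpha^2}\right).$$

**Theorem 3.** Assume rETH, and fix $0<\gamma<1$ and $\kappa>0$. Let $r,\varepsilon,\delta$ be functions of k, where r is computable in polynomial time, $\varepsilon\ge k^{-\kappa}$, and $\delta\le\varepsilon^2$. Then there is no efficient $(\varepsilon,\delta)$-private learner with accuracy $1/500$ that, for all large k and all n, uses
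$$m\le\frac{k^{1-\gamma}\cdot\min\{kr,\ \Lambda\}\cdot(\log n)^\kappa}{\varepsilon}.$$

We begin with the upper bound.

**Proof of Theorem 2.** We first prove accuracy. Fix an example $(x,y)$, and let i be a uniformly random relevant variable. Then $x_i=1$ with probability at least $r/k$ if $y=+1$, and at most $(r-1)/k$ otherwise. Using $e^{\pm\eta}\le1\pm\eta+\eta^2$, we get in both cases
$$\mathbf E\big[e^{-\eta y(x_i-\beta)}\big]\le\exp\Big(\frac{r\eta^2-\eta/2}{k}\Big)\le1-\frac1{32kr}.$$
By concavity of the logarithm,
$$\mathbf E\big[\ell(z+\eta y(x_i-\beta))\big]\le\ell(z)-\frac{1}{32kr(1+e^z)}.$$

Imagine running all T iterations. After iteration t, let $\Phi_t$ be the sum of $\ell(z_j)$ over all examples, and let $M_t$ be the number of active examples with $z_j\le0$. The last inequality and Fact 2 give
$$\mathbf E[\Phi_{t+1}]\le\mathbf E[\Phi_t]-\frac{\mathbf E[M_t]}{64kr}+\frac{\eta\ln n}{\varepsilon_0}.$$
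Since $\Phi_0\le m$ and $\Phi_T\ge0$, we obtain $\mathbf E[M_{t^*}]\le64krm/T+16k(\ln n)/\varepsilon_0$. This bounds the mistakes on active examples.

An inactive positive example is classified correctly, because $B>\beta T$. An inactive negative example has loss at least $\eta\beta T$, whereas $\mathbf E[\Phi_t]\le m+T\eta(\ln n)/\varepsilon_0$. So the expected number of inactive negative examples is at most $8km/T+2k(\ln n)/\varepsilon_0$.

Hence, if $m\ge450k(\ln n)/(\alpha\varepsilon_0)$, the expected training error is at most $2\alpha/25$, and the training error is at most $\alpha/2$ with probability at least $5/6$. There are at most $n^T$ possible outputs. A hypothesis with error above $\alpha$ has training error at most $\alpha/2$ with probability at most $e^{-\alpha m/8}$. It therefore suffices to require also $m\ge8(T\ln n+2)/\alpha$. As $B=O(r^2/\alpha)$, both requirements are within the stated bound.

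We now prove privacy. Fix $t^*$. Let P be the distribution of $(i_1,\dots,i_{t^*})$ on some sample, and Q its distribution after an example $(x,y)$ is added. The state of each example depends only on that example and the indices drawn so far. Since $\ell$ is 1-Lipschitz, given any history we have $Q(i)\propto P(i)e^{\nu x_i}$ for some $|\nu|\le\varepsilon_0$. Moreover $\nu=0$ once the added example is inactive.

In particular $|\ln(Q/P)|\le T\varepsilon_0$. A replacement is a removal followed by an addition, so this settles the case $\varepsilon_0=\varepsilon/(2T)$. In the other case let $\lambda=8\Lambda/\varepsilon$. Lemma A in the Appendix gives $\mathbf E_P[(Q/P)^{\pm\lambda}]\le e^\Lambda$. By Markov's inequality, both $Q[Q/P>e^{\varepsilon/2}]$ and $P[P/Q>e^{\varepsilon/2}]$ are at most $e^{\Lambda-(\lambda-1)\varepsilon/2}\le\delta/3$. Thus an addition or a removal costs $(\varepsilon/2,\delta/3)$, and a replacement costs at most $(\varepsilon,\delta)$. □

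We turn to the lower bound. Let $\varphi$ be a 3-CNF formula with N clauses. From now on asymptotic notation refers to $N\to\infty$, and N is assumed to be large. Put
$$k=N^{\lceil(\kappa+12)/\gamma\rceil},\qquad p=\lfloor k/2\rfloor,\qquad h=\lfloor(r-1)/100\rfloor\le p/100 .$$

A *pattern system* consists of a finite set of *atoms*, partitioned into at most N *blocks*, and of p *groups*. Each group g has a set $C_g$ of blocks and a family $A_g$ of *patterns*. A pattern of g is a set consisting of one atom from each block of $C_g$. One block, the *trivial* block, has a single atom and belongs to every $C_g$. We call the system

- *aligned* if some set $\sigma$ with one atom from each block includes a pattern $a_g^*$ of every group g;
- *scattered* if every set of at most $p/N$ atoms includes patterns of at most $p/100$ groups.

Lemma B in the Appendix constructs a system that is aligned if $\varphi$ is satisfiable, and scattered with high probability otherwise. We may assume that no $A_g$ is empty, since otherwise $\varphi$ is unsatisfiable.

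From such a system we define a learning problem. There is a variable $X_{g,a,b}$ for each group g, each $a\in A_g$, and each $b\in A_g\cup\{\emptyset\}$. It is *clean* if $b=\emptyset$, and *dirty* otherwise. There are also $k-p$ padding variables, of which $r-1-h$ are always on and the others always off. The distribution D generates a labeled example as follows, starting with every $X_{g,a,b}$ off.

1. Choose distinct groups $g_0,g_1,g_1',\dots,g_h,g_h'$ uniformly at random.
2. For $i=1,\dots,h$, choose a uniformly random block $c_i$, and replace it by the trivial block unless $c_i\in C_{g_i}\cap C_{g_i'}$. Choose a uniformly random subset $Y_i\subseteq c_i$. Switch on every $X_{g_i,a,b}$ with $a\cap Y_i\ne\emptyset$, and every $X_{g_i',a,b}$ with $a\cap Y_i=\emptyset$.
3. Choose the label y by a fair coin. If $y=+1$, switch on all variables of group $g_0$. If $y=-1$, put each atom into a set Z independently with probability $N^3/p$, and switch on every $X_{g,a,b}$ with $b\cap Z\ne\emptyset$.

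Step 2 uses complementary sets as in the set-covering reduction of Lund and Yannakakis [LY94].

**Fact 3.** If the system is aligned, then D is labeled by an r-of-k function.

Indeed, take as relevant the variables $X_{g,a_g^*,\emptyset}$ and the padding variables. Each pair in step 2 switches on exactly one of them. So exactly r of them are on in a positive example, and exactly $r-1$ in a negative one.

For a positive vote, let $w(g,a)$ be the total weight of the variables $X_{g,a,b}$ over all b, and let $W_g=\sum_aw(g,a)$. The *dirty weight* of g is the total weight of its dirty variables. Put $\tau=N^4/h$ if $h\ge N^5$, and $\tau=\infty$ otherwise. A group g is *exposed* if

- $W_g>0$,
- its dirty weight is at most $W_g/10$, and
- the patterns a with $w(g,a)>\tau W_g$ have total weight at most $W_g/10$.

The vote is *exposed* if at least $3p/4$ groups are exposed. We first show that accuracy forces exposure when there is no alignment.

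**Lemma 1.** If the system is scattered, then every positive vote with error at most $1/250$ under D is exposed.

**Proof.** Suppose that a positive example $x^+$ and a negative example $x^-$ are generated jointly, each with its correct conditional distribution. If $w\cdot x^-\ge w\cdot x^+$, then one of them is misclassified. Hence, for every such coupling,
$$\Pr[w\cdot x^-\ge w\cdot x^+]\le1/125.\tag{1}$$

Let $\mu$ be the $\lceil p/10\rceil$-th smallest of the $W_g$. When steps 1 and 2 are shared, $w\cdot x^+-w\cdot x^-\le W_{g_0}$, so (1) implies $\mu>0$. Scale the vote so that $\mu=1$. Then at least $p/10$ groups have $W_g\le1$, and at least $9p/10$ groups have $W_g\ge1$. Call a pattern *heavy* if $w(g,a)>\tau$. It suffices to prove the following two claims, since they leave at least $4p/5$ exposed groups.

*(Claim 1: at most $p/20$ groups have dirty weight above $1/10$.)*

Suppose otherwise. Share steps 1 and 2, and fix their outcome. Let G be the set of groups with dirty weight above $1/10$ that are not among $g_1,g_1',\dots,g_h,g_h'$. Then $|G|\ge p/20-2h\ge3p/100$. We bound from below the weight that Z switches on in G. For this purpose we may decrease weights so that each group of G has dirty weight exactly $1/10$.

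Define the *load* of an atom u as the total weight of the variables $X_{g,a,b}$ with $g\in G$ and $u\in b$. The loads sum to at most $Np/10$. So the set L of atoms with load at least $N^2$ has size at most $p/N$, and at least $p/50$ groups of G have no pattern inside L. Charge the weight of each dirty variable $X_{g,a,b}$ of these groups to one atom of $b\setminus L$. The charges sum to at least $p/500$, and each atom is charged less than $N^2$.

The total charge of Z thus has mean at least $N^3/500$, and variance at most $N^2$ times its mean. By Chebyshev's inequality, Z switches on additional weight at least 1 with probability $1-o(1)$. Since $W_{g_0}\le1$ with probability at least $1/10$, this contradicts (1).

*(Claim 2: in at most $p/20$ groups do the heavy patterns have total weight above $1/10$.)*

Suppose otherwise. Then $h\ge N^5$ and $h\tau=N^4$. For an atom u, let $W_g(u)=\sum_{a\ni u}w(g,a)$, and define
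$$\Delta_i=\sum_{u\in c_i}\big(W_{g_i}(u)-W_{g_i'}(u)\big)^2 .$$
We first show that
$$\mathbf E[\min\{\Delta_i,18\}]=\Omega(\tau/N^3).\tag{2}$$

Assume that more than $p/100$ groups have $W_g>3$. Then with probability $\Omega(1/N)$ we have $W_{g_i}>3$, $W_{g_i'}\le1$, and $c_i$ trivial. In this event $\Delta_i\ge4$, which gives (2).

Otherwise, discard the groups with $W_g>3$. For a block c, let $P_c$ be the set of remaining groups g with $c\in C_g$. For $u\in c$, let $\overline W(u)$ be the average of $W_g(u)$ over $g\in P_c$, or 0 if $P_c$ is empty. These averages sum to at most 3 in each block. So the set $L=\{u:\overline W(u)>\tau/2\}$ has at most $6N/\tau\le p/N$ atoms.

From the groups whose heavy patterns weigh more than $1/10$, leave out the discarded groups, the groups with a pattern inside L, and the groups in some $P_c$ with $|P_c|<p/N^2$. This removes at most $p/100+p/100+p/N$ groups, so at least $p/50$ are left.

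Let g be one of them. Each heavy pattern of g contains an atom $u\notin L$. Such an atom satisfies $W_g(u)>\tau\ge2\overline W(u)$, and hence $(W_g(u)-\overline W(u))^2\ge\tau W_g(u)/4$. The values $W_g(u)$ of these atoms sum to more than $1/10$. By convexity,
$$\sum_{c\in C_g}\sum_{g'\in P_c}\sum_{u\in c}\big(W_g(u)-W_{g'}(u)\big)^2\ \ge\ \sum_{c\in C_g}|P_c|\sum_{u\in c}\big(W_g(u)-\overline W(u)\big)^2\ \ge\ \frac p{N^2}\cdot\frac\tau{40}.$$
The terms with $g'=g$ vanish. Every other triple $(g,g',c)$ in this sum occurs as $(g_i,g_i',c_i)$ with probability at least $1/(p^2N)$, and it gives $\Delta_i\le W_g^2+W_{g'}^2\le18$. Summing over g proves (2).

By (2), the sum $R=\sum_i\min\{\Delta_i,18\}$ has mean $\Omega(N)$. For two different indices i, the joint probabilities of the chosen groups and blocks are at most $1+O(1/p)$ times those of independent choices. Therefore
$$\mathrm{Var}[R]\le18\,\mathbf E[R]+O(\mathbf E[R]^2/p),$$
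and $\sum_i\Delta_i\ge4$ with probability $1-o(1)$.

Now generate $x^+$ and $x^-$ with the same groups and blocks, but with complementary sets $Y_i$. Then
$$w\cdot x^--w\cdot x^+\ \ge\ \xi-W_{g_0},\qquad\text{where }\ \xi=\sum_i\sum_{u\in c_i}\pm\big(W_{g_i}(u)-W_{g_i'}(u)\big),$$
and the signs are independent and uniform. Given the groups and blocks, $\xi$ is symmetric, $\mathbf E[\xi^2]=\sum_i\Delta_i$, and $\mathbf E[\xi^4]\le3\mathbf E[\xi^2]^2$. When $\sum_i\Delta_i\ge4$, the Paley–Zygmund inequality gives $\Pr[\xi\ge1]\ge3/32$. So the probability in (1) is at least $3/320-o(1)>1/125$, a contradiction. □

Next suppose that the system is aligned. For each g and a, the *swap* at $(g,a)$ exchanges the variables $X_{g,a,\emptyset}$ and $X_{g,a,a_g^*}$. Exposure is very unlikely to survive random swaps.

**Lemma 2.** Take any positive vote, and perform each swap independently with probability $1/2$. The resulting vote is exposed with probability at most $\exp(-\Omega(kr/N^5))$.

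**Proof.** Swaps preserve every $w(g,a)$, and they act independently on different groups.

Suppose first that $h<N^5$, so that $r\le100N^5$. Within group g, a set of swaps and its complement give dirty weights whose sum is at least $W_g$. Thus g is exposed with probability at most $1/2$. By Hoeffding's inequality, the vote is exposed with probability at most $e^{-p/8}$, which is small enough.

Suppose next that $h\ge N^5$. Consider a group that can be exposed, and scale its weights so that $W_g=1$. The patterns a with $w(g,a)\le\tau$ have total weight at least $9/10$. Each of them contributes to the dirty weight an independent random amount in $[0,\tau]$, with mean at least $w(g,a)/2$. These means sum to at least $9/20$. By the Chernoff bound, the dirty weight is at most $1/10$ with probability at most $e^{-1/(8\tau)}$. So the vote is exposed with probability at most $2^pe^{-3p/(32\tau)}$. This proves the lemma, because $1/\tau=h/N^4\ge N$ and $h=\Omega(r)$. □

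We can now prove the lower bound.

**Proof of Theorem 3.** Suppose that such a learner exists. Let $\mathcal A$ be the algorithm that renames the n variables by a uniformly random permutation, runs the learner, and undoes the renaming in the output. Then $\mathcal A$ has the same accuracy and privacy. In addition, if a permutation of the variables fixes every example of a sample, it preserves the distribution of the output of $\mathcal A$ on that sample.

Given $\varphi$, construct the system of Lemma B. Draw a sample S of m examples from D, and run $\mathcal A$ on it within its time bound. Estimate the error of the output on N fresh examples. Accept if and only if the output is a positive vote that has estimated error at most $3/1000$ and is *not* exposed. Since $n\le2^{\sqrt N\,\mathrm{polylog}\,N}$ and m is polynomial in N, this takes time $2^{o(N)}$. We consider two cases.

*(Case 1: $\varphi$ is unsatisfiable)*

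With probability $1-o(1)$ the system is scattered. By Lemma 1, a vote that is not exposed then has error above $1/250$. So we accept with probability $o(1)$.

*(Case 2: $\varphi$ is satisfiable)*

By Fact 3, the output passes the error test with probability at least $2/3-o(1)$. It remains to show that it is exposed with probability $o(1)$.

Let $K=\min\{kr,\Lambda\}$. Since $\log n\le N$ and $k^\gamma\ge N^{\kappa+12}$, we have $m\le kK/(\varepsilon N^{12})$. Call a negative example *special* if its set Z meets $\sigma$. As $|\sigma|\le N$, the expected number of special examples is at most $mN^4/p\le3K/(\varepsilon N^8)$. Thus, with probability $1-o(1)$, there are at most $d=K/(\varepsilon N^7)$ of them. Fix an outcome for which this holds.

Obtain $S'$ from S by changing Z to the empty set in every special example. Since $a_g^*\subseteq\sigma$, every swap fixes every example of $S'$. The distribution of $\mathcal A(S')$ is therefore invariant under swaps, and Lemma 2 bounds the probability that it is exposed. By Fact 1,
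$$\Pr[\mathcal A(S)\text{ is exposed}]\ \le\ e^{K/N^7}\left(e^{-\Omega(kr/N^5)}+\frac{\delta K}{\varepsilon N^7}\right).$$
The first term contributes $o(1)$, because $K\le kr$. The second vanishes if $\delta=0$. Otherwise $K\le\Lambda$ and $\delta/\varepsilon\le\sqrt\delta=\sqrt3\,e^{-\Lambda/2}$, so it contributes $O(N^{-7})$.

We have decided satisfiability with bounded error in time $2^{o(N)}$, contradicting rETH. □

Comparing the two theorems gives the following.

**Corollary 4.** Assume rETH, and fix $\varepsilon$ and $\alpha\le1/500$. Up to factors $k^\gamma\,\mathrm{polylog}\,n$ with $\gamma>0$ arbitrarily small, the number of examples needed to learn r-of-k functions efficiently by positive votes is $k^2r$ under pure privacy. Under $(\varepsilon,\delta)$-privacy with $\delta\le\min\{\varepsilon^2,e^{-r^2}\}$, it is $k\cdot\min\{kr,\ln(1/\delta)\}$.

## 4 Concluding Remarks

We proved that, under pure privacy, requiring polynomial time multiplies the number of examples by essentially $kr$, the number of boosting iterations. Approximate privacy saves a factor k. The sample S, the sample $S'$ and all samples between them in our proof are labeled by the same target. So the lower bound holds even if privacy is required only on samples consistent with an r-of-k function.

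Three questions remain open. First, Lemma 1 uses the nonnegativity of the weights. We do not know whether negative weights, or hypotheses of another form, can save examples. Second, our hard instances have $\log n$ equal to a small power of k, and the case $n=\mathrm{poly}(k)$ may behave differently. Third, when $\ln(1/\delta)$ is much smaller than $r^2$, Theorem 3 does not match the term $r\sqrt\Lambda$ of Theorem 2.

## Appendix

**Lemma A.** Fix $x\in\{0,1\}^n$ and a positive integer B. Let P and Q be distributions on sequences of indices of a fixed length. Suppose that, given any history $i_1,\dots,i_{t-1}$, the next index satisfies $Q(i)\propto P(i)e^{\nu x_i}$, where $\nu$ depends on the history, $|\nu|\le\varepsilon_0$, and $\nu=0$ if $\sum_{s<t}x_{i_s}\ge B$. Then for $1\le|\lambda|\le1/(4\varepsilon_0)$,
$$\mathbf E_P\big[(Q/P)^\lambda\big]\le\exp(3B\lambda^2\varepsilon_0^2).$$

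**Proof.** Fix a history. Let q be the conditional probability under P that $x_i=1$, and put $u=\lambda\nu$, so that $|u|\le1/4$. For this step,
$$\mathbf E_P\left[\Big(\frac{Q(i)}{P(i)}\Big)^\lambda e^{-3u^2x_i}\right]=\frac{1-q+qe^{u-3u^2}}{(1+q(e^\nu-1))^\lambda}.$$
By Bernoulli's inequality, the denominator is at least $1+q\lambda(e^\nu-1)\ge1+q(u-u^2)$. Since $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$, we have $1+u-u^2\ge e^{u-3u^2}$. So the expectation is at most 1.

The product of these quantities over all steps therefore has expectation at most 1. On every sequence, the factor $e^{-3u^2x_i}$ differs from 1 at most B times, and it is always at least $e^{-3\lambda^2\varepsilon_0^2}$. The lemma follows. □

**Lemma B.** Let $N^2\le p\le N^{O(1)}$. From a 3-CNF formula $\varphi$ with N clauses, one can construct a pattern system with p groups in randomized time $2^{\sqrt N\,\mathrm{polylog}\,N}$. If $\varphi$ is satisfiable, the system is aligned. Otherwise it is scattered with probability $1-o(1)$.

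**Remark.** The proof follows the birthday repetition of [AIM14] and the subsampling arguments for dense constraint problems in [AFKK03, AIM14].

**Proof.** Let $\psi$ be the formula of Theorem 1, and M its number of clauses. Split its variables into $O(\sqrt M)$ sets of size $O(\sqrt M)$. Each set meets $O(\sqrt M)$ clauses. So we can color the clauses greedily with $O(\sqrt M)$ colors in such a way that clauses meeting a common set get different colors. Each color class then consists of $O(\sqrt M)$ clauses on disjoint variables.

Each set of variables gives a *variable block*, whose atoms are the assignments to that set. Each color class gives a *clause block*, whose atoms are the assignments to its variables that satisfy all its clauses. A clause atom and a variable atom *conflict* if they disagree on a variable. There are $2^{O(\sqrt M)}$ atoms in all.

Let $t=\lceil\log^3N\rceil$. For each group independently, draw clause blocks $i_1,\dots,i_t$ and variable blocks $j_1,\dots,j_t$ uniformly and independently. These blocks form $C_g$, and $A_g$ consists of all conflict-free choices of one atom from each of them. At the end we add the trivial block to every group, which preserves both conclusions. The construction takes time $2^{O(t\sqrt M)}$. A satisfying assignment of $\psi$ gives the required set $\sigma$.

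Now let $\varphi$ be unsatisfiable. If one atom is chosen from each block, the variable atoms falsify $\Omega(M)$ clauses. Each of these causes a conflict in a different pair of blocks, and there are $O(M)$ pairs. So for some constant $\zeta>0$:

(∗) Every choice of one atom from each block has a conflict in at least a $\zeta$ fraction of the pairs of a clause block and a variable block.

Fix a set L of at most $p/N$ atoms. Enlarge it to contain an atom of every block, so that still $|L|\le p$. We show that a random group has a pattern inside L with probability $o(1)$, uniformly in L.

Let $s=\lceil\log^{3/2}N\rceil$. For an s-tuple V of clause atoms of L and a variable block j, fix an atom $v_V(j)\in L\cap j$ with the fewest conflicts with members of V. Call a clause atom *V-bad* if it conflicts with $v_V(j)$ for at least a $\zeta/2$ fraction of all j. Call a clause block *V-bad* if all its atoms in L are V-bad. By (∗), at least a $\zeta/2$ fraction of the clause blocks are V-bad. By Hoeffding's inequality, except with probability $p^{s+1}e^{-\Omega(t)}=o(1)$, the following hold for all V:

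- at least a $\zeta/4$ fraction of $i_1,\dots,i_t$ are V-bad;
- every V-bad atom of L conflicts with at least a $\zeta/4$ fraction of $v_V(j_1),\dots,v_V(j_t)$.

Suppose that they hold and that the group has a pattern $a\subseteq L$. Let $a_1,\dots,a_t$ be its atoms in the blocks $i_1,\dots,i_t$. Then, for every V, at least a $\zeta^2/16$ fraction of the $t^2$ pairs $(a_l,v_V(j_{l'}))$ conflict.

On the other hand, draw the s members of V at random from $a_1,\dots,a_t$. Since $p(1-\zeta^2/16)^s<1$, some outcome V has the following property: every variable atom of L that conflicts with at least a $\zeta^2/16$ fraction of $a_1,\dots,a_t$ conflicts with a member of V. The atom of a in block $j_{l'}$ has no conflict with V, and hence neither has $v_V(j_{l'})$. So each $v_V(j_{l'})$ conflicts with less than a $\zeta^2/16$ fraction of $a_1,\dots,a_t$. This is a contradiction.

Since the groups are independent, more than $p/100$ of them have a pattern inside L with probability at most $2^p\cdot o(1)^{p/100}\le4^{-p}$. The number of sets of at most $p/N$ atoms is $2^{O(\sqrt M)\,p/N}\le2^p$. A union bound shows that the system is scattered with probability at least $1-2^{-p}$. □
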